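# AN ELEMENTARY PROOF OF THE RALPH–WRIGHT UNIQUENESS THEOREM FOR REGULARIZED MPECS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Scholtes regularization of a mathematical program with equilibrium constraints (MPEC) is considered near a strongly stationary point at which the MPEC linear independence condition and the strong second-order sufficient condition for the relaxed nonlinear program hold. A theorem of Ralph and Wright states that, for small values of the parameter, the regularized problem has a locally unique stationary point, which is a piecewise smooth and Lipschitz function of the parameter. No strict complementarity is assumed. A short proof of this theorem is given, using only compactness and the inverse and implicit function theorems.

**Key words.** Complementarity Constraints, Regularization, Local Uniqueness, Piecewise Smoothness

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$, and $G,H:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. Our subject is the MPEC

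$$
\min_x\ f(x)\quad\text{subject to}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0, \tag{1.1}
$$

together with the regularization studied by Scholtes [7], which depends on a parameter $t\ge0$:

$$
\begin{array}{ll}
\mathrm{Reg}(t): & \min_x\ f(x)\quad\text{subject to}\quad g(x)\ge0,\quad h(x)=0,\\[2pt]
& G(x)\ge0,\quad H(x)\ge0,\quad G_i(x)H_i(x)\le t,\quad i=1,\dots,m.
\end{array} \tag{1.2}
$$

Suppose that $x^*$ is strongly stationary for (1.1) and satisfies MPEC-LICQ and RNLP-SSOSC, as defined in Section 2. Scholtes [7, Theorem 4.1] proved that Reg($t$) has exactly one stationary point near $x^*$ for small $t>0$, provided that the multipliers of the active components of $G$ and $H$ are all nonzero. Ralph and Wright [6, Theorem 3.7] removed this proviso. We give a new proof of their theorem, which appears below as Theorem 3.1.

The proof in [6] applies the perturbation theory of nonlinear programming to a family of auxiliary programs, each of which keeps some of the constraints of Reg($t$). A lemma combines three strongly stable programs into a fourth, and an induction over the family restores the omitted pairs of constraints one at a time. We know of no other proof. Lämmel and Shikhman [5] extend Scholtes' result to nondegenerate C-stationary points, but they also require nonzero multipliers, and they point out in [5, Section 4.2] that their result does not contain that of [6].

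Our proof has no auxiliary family, no induction, and no appeal to stability theory. It rests on two observations.

First, if only one of $G_i$ and $H_i$ vanishes at $x^*$, the *product* $G_iH_i$ can serve as a local coordinate $y_j$. The two constraints that become dependent at $t=0$ then read $0\le y_j\le t$, and they need no special treatment.

Second, in these coordinates a feasible point stays feasible when any of its components are moved toward zero. One such move shows that every stationary point near $x^*$ lies within $O(t)$ of $x^*$. At that distance the feasible set is convex in the new coordinates, and uniqueness follows by adding two inequalities.

The second observation also takes care of the constraints $G_iH_i\le t$ with $G_i(x^*)=H_i(x^*)=0$. These do not appear in the auxiliary programs of [6] (we refer to the preprint version), and a uniqueness proof must show that they create no further stationary points.

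Several ingredients are borrowed. The use of active constraints as coordinates, with the multipliers becoming partial derivatives and the Hessian of the Lagrangian becoming that of the objective, is standard in the work of Jongen, Jonker, and Twilt [3]. See Jongen, Rückmann, and Shikhman [4] for MPECs and Shikhman [9, Section 2] for an explicit account. We modify that construction by using products as coordinates. The identification of active constraints from the signs of multipliers appears in [7], and [6, Proposition 3.6] notes that the remaining product constraints are inactive at distance $O(t)$. Applying the implicit function theorem to each possible active set is classical (see, for example, Jittorntrum [2]), as is the Lipschitz property of continuous selections (Hager [1], Scholtes [8]). Each of these steps is proved below in the form needed.

Section 2 gives the definitions, and Section 3 contains the theorem and its proof. Throughout, $\|\cdot\|$ is the Euclidean norm and $\partial_j$ is the partial derivative with respect to the $j$th variable.

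## 2. Assumptions and Background

The hypotheses are those of [6], written in terms of multipliers.

**2.1. First-Order Conditions.** Let $x^*$ be feasible for (1.1), and let $I_g$, $I_G$, and $I_H$ index the components of $g$, $G$, and $H$ that vanish at $x^*$. Indices in $I_G\cap I_H$ are called *biactive*.

**Definition 2.1.** The point $x^*$ is *strongly stationary* if there are multipliers such that the Lagrangian

$$
L(x)=f(x)-\sum_{i\in I_g}\lambda_i^*g_i(x)-\sum_{i=1}^q\mu_i^*h_i(x)-\sum_{i\in I_G}\tau_i^*G_i(x)-\sum_{i\in I_H}\nu_i^*H_i(x)
$$

satisfies $\nabla L(x^*)=0$, with $\lambda_i^*\ge0$ for $i\in I_g$ and $\tau_i^*,\nu_i^*\ge0$ for $i\in I_G\cap I_H$.

**Definition 2.2.** *MPEC-LICQ* holds at $x^*$ if the gradients at $x^*$ of $g_i$ ($i\in I_g$), $h_i$ ($i=1,\dots,q$), $G_i$ ($i\in I_G$), and $H_i$ ($i\in I_H$) are linearly independent.

Under MPEC-LICQ the multipliers are unique. By a *stationary point* of Reg($t$) we mean a feasible point at which the Karush–Kuhn–Tucker (KKT) conditions hold.

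**2.2. The Second-Order Condition.** Let $x^*$ be strongly stationary and satisfy MPEC-LICQ.

**Definition 2.3.** *RNLP-SSOSC* holds at $x^*$ if $d^T\nabla^2L(x^*)d>0$ for every $d\ne0$ that is orthogonal to all $\nabla h_i(x^*)$ and to the gradients at $x^*$ of those active $g_i$, $G_i$, and $H_i$ whose multipliers are nonzero.

Since the unit sphere is compact, this is equivalent to the condition in [6, Definition 2.8].

**2.3. Piecewise Smoothness.** We call a function $z$ on an open interval *piecewise smooth* if it is continuous and there are finitely many $C^1$ functions $z^1,\dots,z^N$ on the interval with $z(t)\in\{z^1(t),\dots,z^N(t)\}$ for all $t$. The usual definition [8] requires this only locally.

## 3. Local Uniqueness of Solutions to Reg($t$)

The following is [6, Theorem 3.7], with the added statement that the stationary point is a minimizer.

**Theorem 3.1.** *Let $x^*$ be a strongly stationary point of (1.1) satisfying MPEC-LICQ and RNLP-SSOSC. There are a neighborhood $U$ of $x^*$, constants $\bar t>0$ and $C$, and a piecewise smooth function $z:(-\bar t,\bar t)\to U$ with $z(0)=x^*$ such that the following hold.*

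*(a) For each $t\in[0,\bar t)$, the point $x(t)=z(t)$ is the only stationary point of* Reg($t$) *in $U$. It is also the only minimizer of $f$ over the feasible points of* Reg($t$) *in $U$.*

*(b) For $s,t\in[0,\bar t)$ we have $\|x(s)-x(t)\|\le C|s-t|$. In particular, $\|x(t)-x^*\|\le Ct$.*

The hypotheses of the theorem are in force for the rest of this section. We first change coordinates, then locate the possible stationary points, and then complete the proof.

**3.1. A Change of Coordinates.** Interchanging $G_i$ and $H_i$ affects neither the hypotheses nor Reg($t$), so we may assume, as in [6], that $G(x^*)=0$. Then $I_H$ is the biactive set. For $i\notin I_H$ we have

$$
\nabla(G_iH_i)(x^*)=H_i(x^*)\nabla G_i(x^*),\qquad H_i(x^*)>0.
$$

By MPEC-LICQ, the functions in the first four rows of the following table therefore have independent gradients at $x^*$. Complete these gradients to a basis of $\mathbb R^n$ with vectors $a_l$. The table then lists $n$ functions $\Phi_j$, and assigns to each an interval $K_j(t)$ and a number $c_j$.

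| $\Phi_j$ | $K_j(t)$ | $c_j$ |
|---|---|---|
| $h_i$, $\ i=1,\dots,q$ | $\{0\}$ | $\mu_i^*$ |
| $g_i$, $\ i\in I_g$ | $[0,\infty)$ | $\lambda_i^*\ge0$ |
| $G_i$ and $H_i$, $\ i\in I_H$ | $[0,\infty)$ | $\tau_i^*\ge0$ and $\nu_i^*\ge0$ |
| $G_iH_i$, $\ i\notin I_H$ | $[0,t]$ | $\tau_i^*/H_i(x^*)$ |
| $a_l^T(x-x^*)$ | $\mathbb R$ | $0$ |

By the inverse function theorem, $\Phi=(\Phi_1,\dots,\Phi_n)$ maps an open neighborhood $W$ of $x^*$ onto an open neighborhood of $\Phi(x^*)=0$, with a $C^2$ inverse $\Psi$. Take $W$ so small that $g_i>0$ for $i\notin I_g$ and $H_i>0$ for $i\notin I_H$ throughout $W$. Then $\Psi(y)$ is feasible for Reg($t$) exactly when

$$
y_j\in K_j(t)\ \text{ for all } j,\qquad y_jy_k\le t\ \text{ for all }(j,k)\in B, \tag{3.1}
$$

where $B$ lists the positions $(j,k)$ of the pairs $(G_i,H_i)$ in the third row.

The new objective is $\varphi=f\circ\Psi$. The chain rule gives

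$$
\nabla f(x)=\sum_{j=1}^n\partial_j\varphi(y)\,\nabla\Phi_j(x),\qquad y=\Phi(x). \tag{3.2}
$$

Comparing this with $\nabla L(x^*)=0$, we find that $\partial_j\varphi(0)=c_j$. Reorder the coordinates as $y=(u,v)$, where $u$ consists of those $y_j$ that come from $h$ or have $c_j\neq0$. (Either block may be empty.) Then $\nabla_v\varphi(0)=0$.

**Lemma 3.2.** *The matrix $\nabla^2_{vv}\varphi(0)$ is positive definite.*

*Proof.* Given $w\ne0$, let $\gamma(\theta)=\Psi(0,\theta w)$ and $d=\gamma'(0)\ne0$. Since $u=0$ along $\gamma$, the function $h$ vanishes on $\gamma$, and so does every $g_i$, $G_i$, or $H_i$ with a nonzero multiplier. Hence $d$ is one of the directions in Definition 2.3, and $\varphi(0,\theta w)=L(\gamma(\theta))$. Differentiating twice and using $\nabla L(x^*)=0$, we obtain

$$
w^T\nabla^2_{vv}\varphi(0)w=d^T\nabla^2L(x^*)d>0.\qquad\square
$$

We can now fix a cube $Q=[-r,r]^n\subset\Phi(W)$, with $r>0$, and a constant $\alpha>0$ such that, throughout $Q$, the derivative $\partial_j\varphi$ has the sign of $c_j$ whenever $c_j\ne0$, and $\nabla^2_{vv}\varphi\succeq\alpha I$. The latter property gives

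$$
\big(\nabla_v\varphi(u,v)-\nabla_v\varphi(u,v')\big)^T(v-v')\ge\alpha\|v-v'\|^2\quad\text{for }(u,v),(u,v')\in Q. \tag{3.3}
$$

Let $\kappa$ be a Lipschitz constant for $\nabla\varphi$ on $Q$, and set

$$
M=\sqrt n\,(1+\kappa/\alpha),\qquad \bar t=\min(r/M,\ 1/M^2).
$$

Thus $t\le Mt<r$ and $(Mt)^2<t$ for $0<t<\bar t$.

**3.2. Locating the Stationary Points.** Let $Y(t)$ be the set of $y\in Q$ that satisfy (3.1). Call $y\in Y(t)$ *critical* if

$$
\nabla\varphi(y)^T(y'-y)\ge0\quad\text{whenever the segment }[y,y']\text{ lies in }Y(t). \tag{3.4}
$$

Every minimizer of $\varphi$ on $Y(t)$ is critical. So is every $y\in Q$ for which $\Psi(y)$ is stationary for Reg($t$). Indeed, $\Psi$ maps the segment to a feasible arc, whose initial velocity $d$ satisfies the linearized active constraints. The KKT conditions then give $\nabla f(\Psi(y))^Td\ge0$, which is the inequality in (3.4).

**Lemma 3.3.** *For each $t\in[0,\bar t)$, the set $Y(t)$ has exactly one critical point $y(t)$, which is the unique minimizer of $\varphi$ on $Y(t)$. Moreover, $\|y(t)\|\le Mt$ and $y(t)=(te,v(t))$, where $e$ is a fixed vector of zeros and ones.*

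*Proof.* The set $Y(t)$ is compact and contains $0$, so a minimizer exists, and it is critical. Now let $y=(u,v)$ be any critical point. By (3.1), moving any components of $y$ toward zero keeps the point in $Y(t)$.

*The block $u$.* The components that come from $h$ are zero. Let $y_j$ be another component of $u$, so that $y_j\ge0$ and $c_j\ne0$. If $c_j>0$, we move $y_j$ to $0$. Then (3.4) gives $\partial_j\varphi(y)\,y_j\le0$, so $y_j=0$. If $c_j<0$, the table shows that $K_j(t)=[0,t]$ and that $j$ occurs in no pair of $B$. We may therefore move $y_j$ to $t$. Then (3.4) gives $\partial_j\varphi(y)(t-y_j)\ge0$, so $y_j=t$. Thus $u=te$, where $e$ has ones in the positions of this last kind and zeros elsewhere.

*The block $v$.* Taking $y'=(te,0)$ in (3.4) gives $\nabla_v\varphi(te,v)^Tv\le0$. Together with (3.3) and $\nabla_v\varphi(0)=0$, this yields

$$
\alpha\|v\|^2\le-\nabla_v\varphi(te,0)^Tv\le\kappa t\|e\|\,\|v\|.
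$$

Hence $\|y\|\le(1+\kappa/\alpha)\,t\|e\|\le Mt$.

*Uniqueness.* On the ball of radius $Mt$ about $0$, the product constraints in (3.1) hold automatically, because $(Mt)^2\le t$. The part of $Y(t)$ in this ball is therefore convex, and it contains the segment joining any two critical points $(te,v)$ and $(te,v')$. Applying (3.4) at both ends and adding, we get

$$
\big(\nabla_v\varphi(te,v)-\nabla_v\varphi(te,v')\big)^T(v-v')\le0.
$$

By (3.3), $v=v'$. $\square$

**3.3. Proof of Theorem 3.1.** Put $U=\Psi(\operatorname{int}Q)$ and $x(t)=\Psi(y(t))$ for $t\in[0,\bar t)$. By Lemma 3.3, $x(0)=x^*$, the point $x(t)$ is the unique minimizer of Reg($t$) in $U$, and no other point of $U$ can be stationary. It remains to check that $x(t)$ is stationary and to examine its dependence on $t$.

*Stationarity.* At $y=y(t)$ we have, for every $j$,

$$
\partial_j\varphi(y)>0\ \Rightarrow\ y_j=\inf K_j(t),\qquad
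\partial_j\varphi(y)<0\ \Rightarrow\ y_j=\sup K_j(t). \tag{3.5}
$$

For $t=0$ this is read from the table, since $y(0)=0$. For $t>0$ it holds because the minimizer $y(t)$ is interior to $Q$ and satisfies the product constraints in (3.1) strictly, so that each $y_j$ can be varied slightly within $K_j(t)$.

By (3.5), equation (3.2) at $x(t)$ is the KKT equation of Reg($t$), with the required signs and complementarity. Only the terms with $\Phi_j=G_iH_i$ need comment. If such a term has a negative coefficient, it belongs to the active constraint $G_iH_i\le t$. If it has a positive coefficient, then $G_i=0$ and $\nabla\Phi_j=H_i\nabla G_i$ with $H_i>0$, so it belongs to the active constraint $G_i\ge0$.

*Continuity.* Let $y$ be a limit point of $y(s)$ as $s\to t$ in $[0,\bar t)$. Both (3.1) and (3.5) pass to the limit. By (3.5), each term of $\nabla\varphi(y)^T(y'-y)$ is nonnegative for $y'\in Y(t)$. So $y$ is critical, and $y=y(t)$. Since $Q$ is compact, $y(\cdot)$ is continuous.

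*Piecewise smoothness.* By (3.5), each component $y_j$ of $v=v(t)$ satisfies at least one of the equations

$$
y_j=0,\qquad y_j=t,\qquad \partial_j\varphi(te,v)=0.
$$

Choosing one equation for each component gives finitely many $C^1$ systems in $(v,t)$, all satisfied at $(0,0)$. After reordering, the Jacobian of each system with respect to $v$ at $(0,0)$ is block triangular. Its diagonal blocks are an identity matrix and a principal submatrix of $\nabla^2_{vv}\varphi(0)$, so it is nonsingular by Lemma 3.2. By the implicit function theorem, the solutions of the $k$th system near $(0,0)$ form the graph of a $C^1$ function $v^k(t)$.

Since $\|v(t)\|\le Mt$, we can reduce $\bar t$ so that each $z^k(t)=\Psi(te,v^k(t))$ is $C^1$ on a neighborhood of $[-\bar t,\bar t]$, and $x(t)$ is one of the points $z^k(t)$ for every $t\in[0,\bar t)$. Define

$$
z(t)=x(\max(t,0)),\qquad |t|<\bar t.
$$

This function takes values in $U$ and is a continuous selection from the $z^k$ and the constant $z^0=x^*$. It is therefore piecewise smooth, and (a) holds.

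*The Lipschitz estimate.* Let $C$ bound the norms of the derivatives of all the $z^k$ on $[-\bar t,\bar t]$. Fix $t$. For $s$ close to $t$, continuity allows $z(s)=z^k(s)$ only if $z^k(t)=z(t)$, and so $\|z(s)-z(t)\|\le C|s-t|$. Consequently, for $0\le a<b<\bar t$, the largest $t\in[a,b]$ with $\|z(t)-z(a)\|\le C(t-a)$ must be $b$. This proves (b). $\square$

## 4. Conclusions

Under strong stationarity, MPEC-LICQ, and RNLP-SSOSC, a single change of coordinates, independent of $t$, explains the behavior of Reg($t$) near $x^*$ for small $t$. At a stationary point, each coordinate with a nonzero multiplier equals $0$ or $t$. The coordinates that remain free are $O(t)$, and the objective is strongly convex in them. Vanishing multipliers, which are the reason for the induction in [6], only increase the number of free coordinates.
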